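# The Price of Coordination in Wasserstein Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Wasserstein contamination, an adversary may move every observation by a small amount, either independently or in a coordinated way. Chao and Dobriban showed that the two forms lead to minimax risks of the same order in location estimation. We determine how far this equivalence extends.

Consider $n\ge2$ observations in $\mathbb R^p$ and Wasserstein-$r$ contaminations in the $\ell_q$ norm. Over all problems with loss in $[0,1]$, the largest excess of the minimax risk under joint contaminations of size $\varepsilon$ over that under independent contaminations of size $\eta$ is, up to absolute constants,
$$\min\big\{1,\ n^{1/\min(r,2)}\,p^{1/\min(q,2)}\,\varepsilon/\eta\big\}.$$
For an arbitrary norm, the power of $p$ is replaced by the separation modulus of the norm. For testing with $q=r=2$, the largest excess converges to exactly $\Phi(t)-1/2$ as $n\to\infty$, where $t=\sqrt{np}\,\varepsilon/\eta$ is fixed. A factor $\sqrt p$ already appears in Gaussian location estimation once the parameter is constrained. Adding noise to the data attains the upper bounds, and our examples show that no other method does better in general.

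## 1. Introduction

Small errors in a dataset can arise in two ways. A miscalibrated instrument distorts each measurement separately. Someone who edits the finished dataset can choose each change in light of all the other observations. Chao and Dobriban [8] formalize these as *independent contamination* (IC) and *joint contamination* (JC), with the same average displacement per observation.

For location estimation, they find that coordination gains little. In the Euclidean Wasserstein-2 case, their exact formulas show that the two minimax risks differ by a factor of at most two. An extension of this comparison to general problems would be useful, because under IC the data remain i.i.d. and standard tools apply. How much larger must the budget of an independent adversary be for it to do as much harm as a coordinated one, whatever the problem? We call this factor the *price of coordination*.

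**Table 1.** Summary of results. Here $\mathsf S$ is the constant of the norm defined in (1), and $a\wedge b=\min(a,b)$.

| Class of problems | Contamination | Price of coordination |
|---|---|---|
| All problems | order $r$, any norm | $\asymp n^{1/(r\wedge2)}\,\mathsf S$ |
| All problems | order $r$, $\ell_q$ norm | $\asymp n^{1/(r\wedge2)}\,p^{1/(q\wedge2)}$ |
| Gaussian location, any parameter set | order 2, $\ell_2$ norm | $\asymp\sqrt p$ |

Our contributions are as follows.

1. We find the largest gap between the JC and IC minimax risks, up to absolute constants, for every norm, order, pair of budgets and sample size $n\ge2$ (Theorem 2.1). Even on the real line, the price is of order $n$ for $r=1$ and of order $\sqrt n$ for $r\ge2$.

2. We construct testing problems that pay the full price in a strong sense (Theorem 2.2). They are solved almost without error under IC at the inflated budget. Under JC, no test does noticeably better than guessing, even with a constant factor more data.

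3. For Euclidean Wasserstein-2 contaminations, we show that the gap is at most $\sqrt{np/(2\pi)}\,\varepsilon/\eta$, and that the constant is best possible in every dimension. For tests we find the exact limiting gap (Theorem 3.1).

4. We show that the equivalence fails for Gaussian location estimation under squared error if the parameter lies in a union of two spheres (Theorem 4.1).

The main work is in the lower bound. A duality argument produces a small random shift that cannot be hidden by any perturbation of unit size chosen without seeing it. We then build an i.i.d. model in which only a coordinated adversary sees the shift.

### 1.1 Notations

We fix a norm $\|\cdot\|$ on $\mathbb R^p$ and an order $r\in[1,\infty)$, and write $W_r$ for the associated Wasserstein distance. An *absolute* constant depends on nothing, in particular not on $n$, $p$, $r$ or the norm. The standard normal distribution function is $\Phi$. A *lattice* is a set $h\mathbb Z^p$ with $h>0$.

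For random vectors with laws $P$ and $Q$, we write $\mathrm{TV}$ for the total variation distance and $H^2=1-\int\sqrt{dP\,dQ}$ for the squared Hellinger distance. Neither increases under processing, and $\mathrm{TV}\le\sqrt2H$. Moreover, $H^2$ is jointly convex and is subadditive over independent components.

### 1.2 Contamination Models and Minimax Risks

A *problem* consists of laws $(\mu_\theta)_{\theta\in\Theta}$ on $\mathbb R^p$ with finite $r$th moments, an action space, and a loss. Unless stated otherwise, the loss takes values in $[0,1]$. The losses $\mathbf 1\{\|\hat\theta-\theta\|>x\}$ cover rates of estimation in probability. In a *testing problem*, the goal is to guess a sign $b(\theta)\in\{\pm1\}$ under zero–one loss. Procedures may be randomized.

**Definition 1.1** (Contaminations [8]). Let $Z=(Z_1,\dots,Z_n)\sim\mu_\theta^n$.

* Under **IC** with budget $\eta$, we observe $Z'\sim\nu^n$, where $W_r(\mu_\theta,\nu)\le\eta$.
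* Under **JC** with budget $\varepsilon$, we observe any $Z'$ coupled with $Z$ so that $\mathbb E\,\frac1n\sum_i\|Z_i'-Z_i\|^r\le\varepsilon^r$.

We denote the minimax risks by $\mathcal M_I(n,\eta)$ and $\mathcal M_J(n,\varepsilon)$. The worst case is taken over $\theta$ and over the contamination, which may depend on $\theta$. Always $\mathcal M_I(n,\varepsilon)\le\mathcal M_J(n,\varepsilon)$. We study the reverse comparison through
$$\Gamma_n(\varepsilon,\eta):=\sup_{\text{problems}}\big\{\mathcal M_J(n,\varepsilon)-\mathcal M_I(n,\eta)\big\}.$$
Dilating the sample space rescales both budgets, so $\Gamma_n$ is a nondecreasing function of $\varepsilon/\eta$.

### 1.3 Related Work

Minimax estimation under Wasserstein contamination is studied in [8, 17, 21], for specific problems such as location estimation, regression and density estimation.

In computer science, the analogues of IC and JC are called oblivious and adaptive adversaries, and they have been compared at *equal budgets and different sample sizes*. Following [3], Blanc and Valiant [4] show that subsampling from $O(n^4\log^2d)$ observations neutralizes an adaptive adversary that can move each point to at most $d$ values. They also prove a nearly quadratic lower bound for support size estimation under deletions. Canonne et al. [7] prove a polynomial separation for Gaussian mean testing with outliers. We instead fix the sample size and compare budgets, with no discreteness assumption. To our knowledge, the worst-case budget ratio was not known for any norm or order. As in the support size example, our construction places the signal in coincidences between observations. Couplings of whole samples are used for lower bounds in [1].

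Our upper bounds apply randomized smoothing [10, 16] to the entire sample. Limits of smoothing are proved in [5, 20]. Those results concern that particular method, whereas our lower bounds hold for all procedures. The separation modulus of normed spaces is studied in [9, 18], where its order for $\ell_q$ is determined.

## 2. General Problems

The norm enters our results through one number, which measures how much noise is needed to mask a shift. For a random vector $\xi$, let $\mathrm{Lip}(\xi)=\sup_{v\ne0}\mathrm{TV}(\xi+v,\xi)/\|v\|$. Define
$$\mathsf S:=\inf\big\{\mathrm{Lip}(\xi)\,\mathbb E\|\xi\|:\ \mathrm{Lip}(\xi)<\infty\big\},\qquad \kappa_n:=n^{1/(r\wedge2)}\,\mathsf S.\tag{1}$$

**Theorem 2.1** (The price of coordination). *There are absolute constants $c,C>0$ such that for every norm, every $r\ge1$, every $n\ge2$ and all $\varepsilon,\eta>0$,*
$$c\,\min\{1,\kappa_n\varepsilon/\eta\}\ \le\ \Gamma_n(\varepsilon,\eta)\ \le\ C\min\{1,\kappa_n\varepsilon/\eta\}.$$

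Thus any IC guarantee at budget $\eta$ transfers, with a small loss, to JC at a small multiple of $\eta/\kappa_n$. The condition $n\ge2$ is needed, since the two models coincide when $n=1$. The next result shows that at a large multiple of $\eta/\kappa_n$, the guarantee can be lost entirely.

**Theorem 2.2** (Strong separation). *Let $\alpha\in(0,1/4)$ and let $\rho\ge1$ be an integer. There are $n_0$ and $c>0$, depending only on $(\alpha,\rho)$, with the following property. For every norm, $r\ge1$, $n\ge n_0$ and $\varepsilon>0$, there is a testing problem, with finitely many finitely supported laws, such that*
$$\mathcal M_J(\rho n,\varepsilon)\ge\tfrac12-\alpha\qquad\text{and}\qquad\mathcal M_I(n,c\kappa_n\varepsilon)\le\alpha.$$

The constant $\mathsf S$ has a geometric meaning. Let the *separation modulus* $\mathrm{SEP}$ be the infimum of all $\sigma$ such that every finite subset of $\mathbb R^p$ has a random partition into cells of diameter at most one that separates each pair $x,y$ with probability at most $\sigma\|x-y\|$.

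**Proposition 2.3** (Values of $\mathsf S$).

*(a) For every norm, $\sqrt p/4\le\mathsf S\le p/2$.*

*(b) For the $\ell_q$ norm, $q\in[1,\infty]$, we have $\frac14p^{1/(q\wedge2)}\le\mathsf S\le\frac\pi2p^{1/(q\wedge2)}$.*

*(c) For every norm, $\mathsf S\le\mathrm{SEP}\le C\,\mathsf S$ with an absolute constant $C$.*

The proof uses standard arguments and is given in Appendix A.2.

### 2.1 Upper Bound

Definition (1) controls total variation. To obtain the factor $\sqrt n$ when $r\ge2$, we need to control the Hellinger distance. The following lemma, proved in Appendix A.1, shows that this costs only a constant.

**Lemma 2.4** (Smooth bounded noise). *There is a random vector $\xi$ with $\|\xi\|\le1$ and $H(\xi+v,\xi)\le C_0\mathsf S\|v\|$ for all $v$, where $C_0=84$.*

*Proof of the upper bound in Theorem 2.1.* Take any procedure and run it on $(Z_i'+\eta\xi_i)_{i\le n}$, where the $\xi_i$ are independent copies of $\xi$. Fix $\theta$, and let $g(z)\in[0,1]$ be the resulting expected loss when $Z'=z$. The sample $(Z_i+\eta\xi_i)$ is a valid IC sample with budget $\eta$. Hence $\mathbb Eg(Z)$ is at most the worst-case IC risk of the original procedure. By subadditivity of $H^2$,
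$$|g(z')-g(z)|\le\frac{\sqrt2C_0\mathsf S}{\eta}\Big(\sum_i\|z_i'-z_i\|^2\Big)^{1/2}\le\frac{\sqrt2C_0\kappa_n}{\eta}\Big(\frac1n\sum_i\|z_i'-z_i\|^r\Big)^{1/r}.$$
Jensen's inequality gives $\mathbb Eg(Z')\le\mathbb Eg(Z)+\sqrt2C_0\kappa_n\varepsilon/\eta$ under JC. The bound $\Gamma_n\le1$ is trivial. ∎

### 2.2 A Model with Two Kinds of Records

Our examples are regressions with many nuisance intercepts, in the spirit of Neyman and Scott [19]. The ingredients are an integer $m\ge1$, a number $\beta\in(0,1/2]$, and independent finitely supported random vectors $X,G$ with values in a common lattice $\Lambda'$.

The parameter is $\theta=(b,T_1,\dots,T_m)$, where $b\in\{\pm1\}$ and $T_j\in\Lambda'\cap[-L,L]^p$. The goal is to guess $b$. To generate one observation, draw a *group* $j$ uniformly from $\{1,\dots,m\}$, and then choose one of two *types*:

* With probability $1-\beta$, output the *direct record* $z_j+T_j$.
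* With probability $\beta$, draw fresh $X,G$, set $Y=T_j-bX+G$, and output the *regression record* $z_{(j,X,Y)}$.

The finitely many *anchors* $z_j$ and $z_{(j,x,y)}$ are known points of $\mathbb R^p$, placed very far apart. A small displacement therefore corrupts the value $T_j$ in a direct record, but does not change which anchor is nearest. In Sections 2.2–2.4, $o(1)$ denotes a term that can be made arbitrarily small by taking first $L$ and then the spacing of the anchors large, with everything else fixed.

The sign $b$ is revealed by comparing a direct record with a regression record from the same group. A coordinated adversary sees the covariate $X$ of the regression record and can cancel its effect. An independent adversary must displace the direct record without seeing $X$. The noise $G$ limits what can be learned by comparing two regression records.

**Lemma 2.5** (Joint contaminations). *For a sample size $N$, let $\lambda=N^2\beta^2/m$. Let $\mathsf H$ be the maximum of $H(G+2(x-x'),G)$ over $x,x'$ in the support of $X$. If $\varepsilon\ge(N\beta/m)^{1/r}\max\|X\|$, then*
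$$\mathcal M_J(N,\varepsilon)\ge\tfrac12-\tfrac12\,\mathsf H\,(\lambda\wedge\sqrt\lambda)-o(1).$$

*Proof.* Let $X_j^*$ be the covariate of the first regression record in group $j$, and let $X_j^*=0$ if there is none. The adversary moves every direct record of group $j$ by $-bX_j^*$. A given record is moved with probability at most $N\beta/m$, so the budget is respected for every $\theta$.

Put the uniform prior on $\theta$. Condition on all groups, types and covariates, whose joint law does not depend on $\theta$. Write $U_j=T_j-bX_j^*$. The direct records of group $j$ now equal $z_j+U_j$, and its regression records have
$$Y_i=U_j+\big[G_i-b(X_i-X_j^*)\big].$$
The vector $(U_j)$ and the bracketed terms are mutually independent. The laws of $(U_j)$ under $b=1$ and $b=-1$ are at total variation distance $o(1)$.

Let $R$ count the regression records that are not the first regression record of their group. Only these $R$ brackets can depend on $b$, and each contributes at most $\mathsf H^2$ to the squared Hellinger distance. The two laws of the data are therefore at total variation distance at most $\sqrt2\,\mathsf H\,\mathbb E\sqrt R+o(1)$. Finally, $\mathbb ER\le\binom N2\beta^2/m\le\lambda/2$, and $\mathbb E\sqrt R\le\mathbb ER\wedge\sqrt{\mathbb ER}$ because $R$ is an integer. ∎

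**Lemma 2.6** (Independent contaminations). *Consider $n\ge2$ observations under IC with budget $\eta$. Let $K$ be the number of groups with records of both types, and fix $k\ge1$. On $\{K\ge k\}$, and outside an event of probability $o(1)$ uniformly in $\theta$ and the contamination, the analyst can compute pairs*
$$(X_i,W_i),\qquad W_i=bX_i+\Delta_i-G_i,\qquad i=1,\dots,k.$$
*Conditionally on $\{K\ge k\}$, the following hold.*

*(a) The pairs $(X_i,G_i)$ are independent copies of $(X,G)$ and are independent of $(\Delta_i)_{i\le k}$.*

*(b) The $\Delta_i$ have a common law, with $\mathbb E\|\Delta_i\|^r\le\eta^r/(1-\beta)$. Their joint law is within $k^2/m$ of the product law in total variation.*

*Moreover,*
$$\mathbb EK\ge\frac{n(n-1)\beta(1-\beta)}m\Big(1-\frac1m\Big)^{n-2},\qquad\operatorname{Var}K\le\mathbb EK.\tag{2}$$

*Proof.* Draw the pairs of clean and contaminated observations independently from an optimal coupling. The analyst assigns each observation to its nearest anchor. By Markov's inequality, all assignments are correct with probability $1-o(1)$. We define the variables below using the correct assignments.

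On $\{K\ge k\}$, select $k$ of the $K$ groups uniformly at random, in random order. In each selected group $j$, take the first direct record, observed as $z_j+T_j+\Delta$, and the first regression record $(j,X,Y)$. Then $W=T_j+\Delta-Y$ is computable and has the stated form.

Given all groups and types, the records together with their displacements are independent. The law of $(X,G)$ does not depend on the group. This proves (a).

Let $\nu_j$ be the law of the displacement of a direct record in group $j$. The budget gives $\frac{1-\beta}m\sum_j\int\|x\|^r\,d\nu_j\le\eta^r$. By symmetry, the selected groups form a uniform sample without replacement from $\{1,\dots,m\}$. Comparing with sampling with replacement proves (b).

The first bound in (2) counts the groups with exactly one record of each type. For the second, $K$ is a sum of indicators that are increasing functions of disjoint sets of multinomial counts. These indicators have nonpositive covariances, since multinomial counts are negatively associated [12]. ∎

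### 2.3 A Shift That Cannot Be Hidden

We now choose the law of $X$. By definition of $\mathsf S$, every noise law of unit size is sensitive to *some* shift of length about $1/\mathsf S$. We need a single random shift that works against all noise laws, and a certificate of this fact that can be multiplied across observations.

**Lemma 2.7** (Dual certificate). *Let $0<a\le a_0:=2^{-21}$ and $\delta=\sqrt{2^{11}a}/\mathsf S$. There are a symmetric random vector $V$ with values in a lattice $\Lambda$ and $\|V\|\le\delta$, and a measurable function $u:\mathbb R^p\to(0,\infty)$, such that*
$$\mathbb E\,u(x+2V)\le e^{a(\|x\|-1/2)}\,u(x)\qquad\text{for all }x\in\mathbb R^p.\tag{3}$$

*Proof.* Note that $\mathsf S\delta\le1/32$, so $\delta\le1/8$ by Proposition 2.3(a). Let $[x]$ denote $x$ rounded down coordinatewise to $\Lambda$, and take $\Lambda$ so fine that $\|x-[x]\|\le\delta/128$ for all $x$. Let $\mathcal V=\{v\in\Lambda:\|v\|\le\delta\}$, a finite set.

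**Every noise law is sensitive to a shift in $\mathcal V$.** We claim that
$$\mathbb E\|D\|\le1\quad\Longrightarrow\quad\max_{v\in\mathcal V}H^2(D+2v,D)\ge a.\tag{4}$$
By scaling, there is $\zeta$ with $\mathbb E\|\zeta\|=1$ and $\mathrm{Lip}(\zeta)\le2\mathsf S$. Let $Q$ be the law of $D+\zeta_1+\zeta_2$, where $\zeta_1,\zeta_2$ are copies of $\zeta$ and the three terms are independent. Its first moment is at most 3, so $\mathsf S/3\le\mathrm{Lip}(Q)\le2\mathsf S$.

Write $\nabla_yQ$ for the translate of $Q$ by $y$ minus $Q$, and $|\cdot|$ for the total mass norm, which is twice $\mathrm{TV}$. Applying one difference to each of the laws of $\zeta_1$ and $\zeta_2$ gives
$$|\nabla_y\nabla_{y'}Q|\le16\,\mathsf S^2\|y\|\,\|y'\|.$$
There is $y\ne0$ with $|\nabla_yQ|\ge\mathsf S\|y\|/2$. By the triangle inequality, this remains true when $y$ is divided by a positive integer. We may therefore assume $\|y\|\le\delta/2$ and pick an integer $j$ with $\delta/2\le\|jy\|\le\delta$. The identity $\nabla_{jy}Q=j\nabla_yQ+\sum_{i=1}^{j-1}\nabla_{iy}\nabla_yQ$ yields
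$$|\nabla_{jy}Q|\ge\tfrac12\mathsf S\|jy\|-8\mathsf S^2\|jy\|^2\ge\tfrac14\mathsf S\|jy\|\ge\tfrac18\mathsf S\delta.$$
Take $v=[jy/2]\in\mathcal V$. Then $\|2v-jy\|\le\delta/64$, so $|\nabla_{2v}Q|\ge\mathsf S\delta/8-4\mathsf S\delta/64=\mathsf S\delta/16$. Hence $\mathrm{TV}(D+2v,D)\ge\mathsf S\delta/32$, and $H^2(D+2v,D)\ge\mathsf S^2\delta^2/2^{11}=a$. This proves (4).

**One random shift works for all noise laws.** For a finitely supported probability mass function $f$ on $\Lambda$, put
$$F_v(f)=1-\sum_x\sqrt{f(x)f(x+2v)}+a\sum_x\|x\|f(x).$$
Each $F_v$ is convex. Also $\max_{v\in\mathcal V}F_v(f)\ge a$, by (4) if $\sum_x\|x\|f(x)\le1$, and trivially otherwise. Thus the convex set of vectors in $\mathbb R^{\mathcal V}$ that dominate $(F_v(f))_v$ for some $f$ is disjoint from $(-\infty,a)^{\mathcal V}$. A separating hyperplane has a nonnegative normal, and so gives a random $V\in\mathcal V$ with $\mathbb EF_V(f)\ge a$ for every $f$. Since $F_v=F_{-v}$, we may take $V$ symmetric.

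Let $P\psi(x)=\mathbb E\psi(x+2V)$ and $w(x)=1-a+a\|x\|$. Taking $\psi=\sqrt f$ and using homogeneity, we obtain
$$\langle\psi,P\psi\rangle\le\langle\psi,w\psi\rangle\quad\text{for all finitely supported }\psi\ge0\text{ on }\Lambda.\tag{5}$$

**From (5) to a pointwise bound.** This step is an instance of the Agmon–Allegretto–Piepenbrink principle (see [14]), and we give the short argument. The operator $A=w^{-1/2}Pw^{-1/2}$ on $\ell_2(\Lambda)$ is bounded and symmetric, and has nonnegative entries. By (5), $|\langle\phi,A\phi\rangle|\le\langle|\phi|,A|\phi|\rangle\le\langle\phi,\phi\rangle$ for finitely supported $\phi$. Hence $A$ has norm at most one.

Take a strictly positive $\phi_0\in\ell_2(\Lambda)$ and set $\phi=\sum_{j\ge0}e^{-aj/4}A^j\phi_0$. Then $\phi>0$ and $A\phi\le e^{a/4}\phi$ pointwise. The function $u=w^{-1/2}\phi$ therefore satisfies
$$Pu(x)\le e^{a/4}w(x)u(x)\le e^{a(\|x\|-3/4)}u(x),\qquad x\in\Lambda.$$
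Extending it by $u(x)=u([x])$ gives (3), since $[x+2V]=[x]+2V$ and $\|[x]\|\le\|x\|+1/4$. ∎

The function $u^2$ plays the role of a least favorable noise density, as in Huber's theory [11]. The next lemma uses the corresponding likelihood ratio. The parameter $s$ lets us treat small values of $\kappa_n\varepsilon/\eta$.

**Lemma 2.8** (A test). *Let $s\ge1$ be an odd integer and let $V_1,\dots,V_k$ be independent copies of $V$. Suppose that $W_i=bV_i/s+D_i$, where $(D_i)$ is independent of $(V_i)$ and $\mathbb E\|D_i\|\le4\gamma$. There is a randomized rule $\hat b\in\{\pm1\}$, based on $(V_i,W_i)_{i\le k}$ and not depending on the law of $(D_i)$, such that*
$$\mathbb E[b\hat b]\ge\big(1-e^{-ak/4}-32\gamma\big)/s.$$

*Proof.* Write $\mathbf V,\mathbf W,\mathbf D$ for the $k$-tuples, and define
$$U_\pm=\prod_iu(W_i\mp V_i),\qquad\varphi(\mathbf V,\mathbf W)=\frac{U_+^2-U_-^2}{U_+^2+U_-^2}\in[-1,1].$$
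Condition on $\mathbf D$ and let $g(t)=\mathbb E\varphi(\mathbf V,\mathbf D+t\mathbf V)$. The function $g$ is odd, because $\varphi$ is odd in its first argument and $\mathbf V$ is symmetric.

The inequality $U_+^2+U_-^2\ge2U_+U_-$ gives $1-\varphi\le U_-/U_+$. By (3),
$$1-g(1)\le\prod_i\frac{\mathbb E\,u(D_i+2V_i)}{u(D_i)}\le\exp\Big(a\sum_i\|D_i\|-\frac{ak}2\Big).$$
We have $\sum_i\|D_i\|\le k/4$ with probability at least $1-16\gamma$, and always $g\ge-1$. Thus $\mathbb Eg(1)\ge1-e^{-ak/4}-32\gamma$.

Let $\hat b$ be a random sign whose mean, given the data, is
$$\frac1s\sum_{|j|\le(s-1)/2}\varphi\big(\mathbf V,\mathbf W+2j\mathbf V/s\big).$$
Given $\mathbf D$, its mean is $s^{-1}\sum_jg((2j+b)/s)$. Since $g$ is odd, all terms cancel except $g(b)/s=b\,g(1)/s$. ∎

### 2.4 Matching Lower Bounds

Given $a$, an odd $s$ and $\gamma>0$, we use the model of Section 2.2 with $X=V/s$. We let $G$ be $\gamma\xi$ rounded down to a lattice $\Lambda'\supset\Lambda/s$, where $\xi$ is from Lemma 2.4 and $\Lambda'$ is so fine that $\|G\|\le2\gamma$. Rounding commutes with shifts in $\Lambda'$, so for an absolute constant $C_1$,
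$$\mathsf H\le\frac{4C_0\mathsf S\delta}{\gamma s}=\frac{C_1\sqrt a}{\gamma s}.\tag{6}$$
Under IC with budget $\gamma$, the vectors $D_i=\Delta_i-G_i$ from Lemma 2.6 satisfy $\mathbb E\|D_i\|\le4\gamma$. Apply Lemma 2.8 on $\{K\ge k\}$ and guess at random otherwise. This gives
$$\mathcal M_I(n,\gamma)\le\frac12-\mathbb P(K\ge k)\,\frac{1-e^{-ak/4}-32\gamma}{2s}+o(1).\tag{7}$$

*Proof of Theorem 2.2.* We prove a more general claim. There are $n_0,\gamma,C$, depending only on $(\alpha,\rho)$, such that for all $n\ge n_0$ and all odd $s$, some model as above satisfies
$$\mathcal M_J\Big(\rho n,\frac C{s\kappa_n}\Big)\ge\frac12-\frac\alpha s,\qquad\mathcal M_I(n,\gamma)\le\frac12-\frac{1/2-\alpha}s.\tag{8}$$
The theorem follows by taking $s=1$ and dilating.

**Choice of parameters.** Set $\gamma=\alpha/64$, $x_0=4\log(2/\alpha)$ and $k_0=\lceil\max(x_0/a_0,4/\alpha)\rceil$. Fix $\beta\in(0,1/2]$ with $44\rho^2C_1^2x_0\beta\le\alpha^2\gamma^2$, and let $n_0=22k_0/\beta$. For $n\ge n_0$, take
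$$k=\begin{cases}k_0,&r\le2,\\ \lfloor n\beta/22\rfloor,&r>2,\end{cases}\qquad a=\frac{x_0}k,\qquad m=\Big\lfloor\frac{n^2\beta}{22k}\Big\rfloor.$$
The coordinated adversary thus moves a bounded number of records on average when $r\le2$, and a constant fraction of them when $r>2$. In both cases $k_0\le k\le n\beta/22$. Consequently $a\le a_0$, $m\ge n$ and $m\ge n^2\beta/(44k)$.

**Independent contaminations.** By (2), $\mathbb EK\ge n^2\beta/(4em)\ge2k$. Chebyshev's inequality gives $\mathbb P(K<k)\le4/\mathbb EK\le2/k\le\alpha/2$. Also $e^{-ak/4}+32\gamma=\alpha$. Since $(1-\alpha/2)(1-\alpha)>1-2\alpha$, the second bound in (8) follows from (7).

**Joint contaminations.** With $N=\rho n$ we have $\lambda\le44\rho^2\beta k$. By (6) and the choice of $\beta$, $\mathsf H\sqrt\lambda\le\alpha/s$. The budget required by Lemma 2.5 is at most
$$\Big(\frac{44\rho k}n\Big)^{1/r}\frac{\sqrt{2^{11}x_0/k}}{s\,\mathsf S}\le44\rho\sqrt{2^{11}x_0}\;\frac{(k/n)^{1/r}k^{-1/2}}{s\,\mathsf S}.$$
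The factor $(k/n)^{1/r}k^{-1/2}$ is at most $\sqrt{k_0}\,n^{-1/r}$ when $r\le2$, and at most $\sqrt{44/\beta}\;n^{-1/2}$ when $r>2$. This proves the first bound in (8). ∎

*Proof of the lower bound in Theorem 2.1.* It suffices to find absolute constants $c',C'>0$ such that, for every odd $s$,
$$\kappa_n\varepsilon/\eta\ge C'/s\quad\Longrightarrow\quad\Gamma_n(\varepsilon,\eta)\ge c'/s.\tag{9}$$
Indeed, the smallest odd $s$ satisfying the hypothesis is at most $2+C'\eta/(\kappa_n\varepsilon)$.

Take $\alpha=1/8$ and $\rho=1$. Then (8) gives a gap of at least $1/(4s)$. This proves (9) for $n\ge n_0$, where $n_0$ is now absolute.

For $2\le n<n_0$, take $m=k=1$, $a=a_0$ and $\gamma=(1-e^{-a_0/4})/64$. Then $\mathbb P(K\ge1)\ge2\beta(1-\beta)\ge\beta$, so (7) gives
$$\mathcal M_I(n,\gamma)\le\frac12-\frac{16\gamma\beta}s+o(1).$$
If $\beta\le1/n_0$, Lemma 2.5 applies with budget $\delta/s\le n_0/(s\kappa_n)$. Together with (6), it gives
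$$\mathcal M_J\Big(n,\frac{n_0}{s\kappa_n}\Big)\ge\frac12-\frac{C_1n_0^2\beta^2}{2\gamma s}-o(1).$$
Taking $\beta$ to be a small enough absolute constant proves (9). ∎

**Smooth densities.** The separation does not depend on the laws being discrete. Add to each observation independent noise with a smooth density supported in the ball of radius $\gamma/2$. Also replace each anchor by $M$ distant copies, of which one is used at random. Lemma 2.5 is unchanged, and (7) holds with the IC budget halved. The Hölder seminorms of the resulting densities are $O(1/M)$. For large $M$, the examples therefore lie in any of the Hölder classes used for density estimation in [8].

## 3. Euclidean Wasserstein-2 Contaminations

For $q=r=2$, the comparison holds with a sharp constant.

**Theorem 3.1** (Exact gap). *Let $\|\cdot\|=\|\cdot\|_2$, $r=2$ and $t=\sqrt{np}\,\varepsilon/\eta>0$.*

*(a) Every problem satisfies $\mathcal M_J(n,\varepsilon)\le\mathcal M_I(n,\eta)+t/\sqrt{2\pi}$.*

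*(b) Every testing problem satisfies $\mathcal M_J(n,\varepsilon)\le\mathcal M_I(n,\eta)+\Phi(t)-\frac12$.*

*(c) For fixed $p$ and $t$, there are testing problems with $\mathcal M_J(n,\varepsilon)\to\frac12$ and $\mathcal M_I(n,\eta)\to\Phi(-t)$ as $n\to\infty$.*

By (c), the bound in (b) is attained in the limit for every $t$. Letting $t\to0$ shows that the constant $1/\sqrt{2\pi}$ in (a) cannot be lowered in any dimension.

*Proof.* **Upper bounds.** Add independent $\mathcal N(0,\eta^2I_p/p)$ noise to each observation. Applied to clean data, this is a valid IC contamination. For samples $z,z'$, let $d(z,z')^2=p\,\eta^{-2}\sum_i\|z_i-z_i'\|_2^2$, so that $\mathbb E\,d(Z,Z')^2\le t^2$ under JC. Put $F=\Phi-\frac12$. The noisy versions of $z$ and $z'$ are at total variation distance
$$2F\big(d(z,z')/2\big)\le d(z,z')/\sqrt{2\pi}.$$
Part (a) follows as in Section 2.1.

For (b), take any test, and let $g(z)$ be the probability that it outputs $+1$ on the noisy version of $z$. The function $y\mapsto F(\sqrt y)$ is concave and increasing. Hence there are $A,B\ge0$ with $F(x)\le A+Bx^2$ for all $x\ge0$, with equality at $x=t$. For any $z,z',z''$, write $d_1=d(z,z')$ and $d_2=d(z'',z')$. Then
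$$g(z)-g(z'')\le2F\Big(\frac{d_1+d_2}2\Big)\le2A+Bd_1^2+Bd_2^2.$$
It follows that the function
$$\tilde g(z')=1\wedge\inf_{z''}\big\{g(z'')+A+B\,d(z'',z')^2\big\}$$
satisfies $|\tilde g(z')-g(z)|\le A+B\,d(z,z')^2$ for all $z,z'$. Consider the test that outputs $+1$ with probability $\tilde g(Z')$. Its JC risk exceeds the worst-case IC risk of the original test by at most $A+Bt^2=F(t)$.

**Lower bound.** By dilation, assume $\eta=\sqrt p$ and $\varepsilon=t/\sqrt n$. Use the model of Section 2.2 with
$$k=\lfloor n^{1/10}\rfloor,\quad\beta=k^{-2},\quad m=\Big\lfloor\frac{n^2\beta}{k+k^{3/4}}\Big\rfloor,\quad G=0,\quad X=\delta\sigma.$$
Here $\sigma$ is uniform on $\{\pm1\}^p$, and $\delta>0$ solves $(n\beta/m)\,p\delta^2=\varepsilon^2$. Then $kp\delta^2\to t^2$. Choose $L$ and the anchors so that the $o(1)$ terms of Lemmas 2.5 and 2.6 vanish as $n\to\infty$.

Since $\lambda\sim1/k$ and $\mathsf H\le1$, Lemma 2.5 gives $\mathcal M_J(n,\varepsilon)\to\frac12$.

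Under IC, (2) gives $\mathbb EK\ge k+k^{3/4}-o(1)$, so $\mathbb P(K\ge k)\to1$ by Chebyshev's inequality. Since $k^2/m\to0$, Lemma 2.6 lets us treat the $\Delta_i$ as i.i.d., with $\mathbb E\|\Delta_i\|_2^2\le p/(1-\beta)$.

Let $\psi$ clip a real number to $[-k^{1/8},k^{1/8}]$. Let $\hat b$ be the sign of $\sum_{i\le k}R_i$, where $R_i=\sum_{l\le p}\sigma_{il}\,\psi(W_{il})$. With $\psi_\pm(x)=\frac12[\psi(x+\delta)\pm\psi(x-\delta)]$, we have
$$bR_i=\sum_l\psi_-(\Delta_{il})+b\sum_l\sigma_{il}\,\psi_+(\Delta_{il}).$$
Moreover, $\delta\,\mathbf 1\{|x|\le k^{1/8}-\delta\}\le\psi_-(x)\le\delta$ and $|\psi_+(x)|\le|x|$. Uniformly in $\theta$ and the contamination, $bR_i$ therefore has mean $\mathsf m=(1-o(1))p\delta$ and variance $\mathsf v^2\le(1+o(1))p$. In particular, $\sqrt k\,\mathsf m\to t\sqrt p$.

If $\mathsf v<k^{-1/4}$, the error probability is $o(1)$ by Chebyshev's inequality. Otherwise, since $|R_i|\le pk^{1/8}$, the Berry–Esseen theorem bounds it by
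$$\Phi\Big(-\frac{\sqrt k\,\mathsf m}{\mathsf v}\Big)+O\Big(\frac{pk^{1/8}}{\mathsf v\sqrt k}\Big)\le\Phi(-t)+o(1).$$
Thus $\limsup\mathcal M_I(n,\eta)\le\Phi(-t)$. Part (b) gives the matching lower limit. ∎

## 4. Location Estimation with a Constrained Parameter

We return to the Gaussian location model $\mu_\theta=\mathcal N(\theta,\Sigma)$, with $\Sigma$ known and $\theta\in\Theta\subset\mathbb R^p$. Sufficiency removes the dependence of the price on $n$. The dependence on $p$ remains, even for estimating $\theta$ itself under squared error.

**Theorem 4.1** (Gaussian location).

*(a) For every norm, $r$, $\Theta$, $\Sigma$ and loss in $[0,1]$, we have $\mathcal M_J(n,\varepsilon)\le\mathcal M_I(n,\eta)+\sqrt2C_0\,\mathsf S\,\varepsilon/\eta$.*

*(b) Let $\|\cdot\|=\|\cdot\|_2$, $r=2$ and $\alpha\in(0,1/2)$. There are $p_0$ and $c>0$, depending only on $\alpha$, with the following property. For all even $p\ge p_0$, $n\ge2$ and $\varepsilon>0$, there are $\Sigma\succ0$, $R>0$ and $\Theta\subset\{\theta:\|\theta\|_2=R\}$ such that, under the loss $\|\hat\theta-\theta\|_2^2$,*
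$$\mathcal M_J(n,\varepsilon)\ge(1-\alpha)R^2\qquad\text{and}\qquad\mathcal M_I(n,c\sqrt p\,\varepsilon)\le\alpha R^2.$$

The estimator $\hat\theta=0$ has risk $R^2$. In (b), the coordinated adversary thus makes the data nearly useless, while an independent adversary with a budget of order $\sqrt p$ times larger does little harm.

*Proof.* **Part (a).** Draw fresh $E_1,\dots,E_n\sim\mathcal N(0,\Sigma)$ and a single $\xi$ from Lemma 2.4. Run a given procedure on $(\bar Z'+\eta\xi+E_i-\bar E)_{i\le n}$, where bars denote sample means. If $Z'=Z$, then conditionally on $\xi$ this is an i.i.d. sample from $\mathcal N(\theta+\eta\xi,\Sigma)$, which is a valid IC contamination. Replacing $\bar Z$ by $\bar Z'$ changes the risk by at most $\sqrt2C_0\mathsf S\,\mathbb E\|\bar Z'-\bar Z\|/\eta$, and $\mathbb E\|\bar Z'-\bar Z\|\le\varepsilon$.

**The model for part (b).** Write $p=2d$ with $d\ge4$, and split $Z_i=(X_i,Y_i)\in\mathbb R^d\times\mathbb R^d$. For $\tau>0$ and large $L$, let
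$$\Theta=\Big\{\Big(\frac{L\tau}{\sqrt n}\,bT,\ T\Big):\ b\in\{\pm1\},\ \|T\|_2=1\Big\},\qquad\Sigma=\operatorname{diag}(L^2I_d,\ L^{-2}I_d).$$
Then $R^2=1+L^2\tau^2/n$. By dilation, it suffices to treat $\varepsilon^2=(\tau^2+1)/(d-3)$. Below, $o(1)$ refers to $L\to\infty$.

**Joint contaminations.** Put $\omega=bT$. Then $A=\sqrt n\,\bar X/L\sim\mathcal N(\tau\omega,I_d)$. Let $e=A/\|A\|_2$. The adversary subtracts $\langle T,e\rangle e$ from every $Y_i$. With independent $g\sim\mathcal N(0,1)$ and $\chi^2_{d-1}$, its squared cost is
$$\mathbb E\langle\omega,e\rangle^2\le\mathbb E\frac{(\tau+g)^2}{\chi^2_{d-1}}=\varepsilon^2.$$
Each $Y_i'$ now equals $b\omega^\perp$ plus independent noise, where $\omega^\perp=\omega-\langle\omega,e\rangle e$.

Under the uniform prior, $b$ and $\omega$ are independent. Given the $X_i$, the density of $\omega$ on the sphere is proportional to $\exp(\tau\langle A,\omega\rangle)$. The map $(b,\omega^\perp)\mapsto(-b,-\omega^\perp)$ therefore preserves both this conditional law and the observed data. Hence $\omega^\perp$ has posterior mean zero, and the Bayes risk for $\omega$ is at least $\mathbb E\|\omega^\perp\|_2^2\ge1-\varepsilon^2$. Thus $\mathcal M_J(n,\varepsilon)\ge(1-\varepsilon^2)(R^2-1)$.

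**Independent contaminations.** Let $\hat T$ be a unit vector nearest to $Y_1'$, and let $\hat b$ be the sign of $\langle\hat T,\sum_{i\ge2}X_i'\rangle$. Since $\|\hat T-T\|_2\le2\|Y_1'-T\|_2$, we have $\mathbb E\|\hat T-T\|_2^2\le4\eta^2+o(1)$.

The vector $\sum_{i\ge2}X_i'/(L\sqrt{n-1})$ is independent of $\hat T$. It differs by $o(1)$ in mean square from a $\mathcal N(\tau\sqrt{1-1/n}\;bT,I_d)$ vector. When $\|\hat T-T\|_2\le1$, we have $\langle\hat T,T\rangle\ge1/2$. It follows that
$$\mathbb P(\hat b\ne b)\le4\eta^2+\Phi(-\tau/3)+o(1).$$
The plug-in estimator has loss $R^2\|\hat T-T\|_2^2$ if $\hat b=b$, and at most $4R^2$ otherwise. Its risk is at most $R^2\big(20\eta^2+4\Phi(-\tau/3)+o(1)\big)$.

Take $\eta^2=\alpha/60$, choose $\tau$ so that $\Phi(-\tau/3)=\alpha/12$, and choose $p_0$ so that $\varepsilon^2\le\alpha/2$. Both claimed bounds then hold for large $L$, and $\eta/\varepsilon\ge c\sqrt p$. ∎

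## 5. Discussion

The agreement between joint and independent contamination found in [8] for unconstrained location estimation does not extend to general problems. Transferring a guarantee from IC to JC costs a factor $n^{1/(r\wedge2)}\mathsf S$ in the budget. Adding noise achieves this factor, and no procedure improves on it in the worst case.

Our examples use two very different length scales, through distant anchors in Section 2 and an ill-conditioned covariance in Section 4. We have not determined the price when the ratio of the diameter of the support to the budget is prescribed, or for location models with isotropic noise. We have also not optimized the constants in Theorem 2.1.

## Appendix A. Proofs

### A.1 Proof of Lemma 2.4

We use $\mathsf S\ge1/4$ from Proposition 2.3(a), whose proof does not rely on this lemma. We also use [6, Proposition 4.1]: if three independent real random variables have densities whose total variations, as functions, are $B_1,B_2,B_3<\infty$, then their sum has Fisher information at most $\frac12(B_1B_2+B_1B_3+B_2B_3)$.

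**Truncation.** Take $\zeta$ with $\mathbb E\|\zeta\|=1$ and $\mathrm{Lip}(\zeta)\le2\mathsf S$. Its law is the total variation limit of its convolutions with small Gaussians, so it has a density $f$. Let $\chi(x)=1\wedge(3-\|x\|)_+$. Markov's inequality gives $\int f\chi\ge1/2$. Translating $f\chi$ by $v$ changes it in $L^1$ by at most $(4\mathsf S+1)\|v\|\le8\mathsf S\|v\|$.

Normalize $f\chi$ and convolve it with a smooth density supported in the unit ball. This gives a smooth density $g$, supported in $\{\|x\|\le4\}$, with $\int|\partial_vg|\le16\mathsf S\|v\|$ for all $v$.

**Three convolutions.** Let $\zeta'$ be the sum of three independent vectors with density $g$. Fix $v\ne0$, and write the summands as $t_iv+y_i$, with $y_i$ in a fixed hyperplane complementary to $v$. Let $B_i$ be the total variation of the conditional density of $t_i$ given $y_i$. The $B_i$ are independent, and $\mathbb EB_i=\int|\partial_vg|$.

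A real density with Fisher information $I$ is at squared Hellinger distance at most $I/8$ from its unit translate. Conditioning on $(y_1,y_2,y_3)$ and using the convexity of $H^2$, we obtain
$$H^2(\zeta'+v,\zeta')\le\tfrac3{16}\big(16\mathsf S\|v\|\big)^2=48\,\mathsf S^2\|v\|^2.$$
The vector $\xi=\zeta'/12$ has the required properties, since $12\sqrt{48}<84$. ∎

### A.2 Proof of Proposition 2.3

**Lower bounds in (a) and (b).** Let $\mathrm{Lip}(\xi)=L<\infty$. Let $w$ be a linear functional of dual norm one, and let $v$ be a unit vector with $w(v)=1$. Comparing $\xi$ with $\xi+hv$ on half-spaces shows that $w(\xi)$ falls in any interval of length $h$ with probability at most $Lh$. Hence $\mathbb E|w(\xi)|\ge1/(4L)$.

For the $\ell_q$ norm, apply this to the coordinates. Jensen's inequality gives $\mathbb E\|\xi\|_q\ge p^{1/q}/(4L)$.

For any norm, John's theorem [13] provides functionals $w_j$ of dual norm one and weights $c_j>0$ with $\sum_jc_j=p$ and $\sum_jc_jw_j(x)^2\le\|x\|^2$ for all $x$. Jensen's inequality now gives $\mathbb E\|\xi\|\ge\sqrt p/(4L)$.

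**Upper bounds in (a) and (b).** The density proportional to $e^{-\|x\|}$ has $\mathrm{Lip}\le1/2$ and first moment $p$. For the $\ell_q$ norm, take independent coordinates with density $\cos^2(\pi x/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. Then $\|\xi\|_q\le p^{1/q}$ and
$$\mathrm{TV}(\xi+v,\xi)\le\tfrac\pi2\|v\|_2\le\tfrac\pi2\,p^{(1/2-1/q)_+}\|v\|_q.$$

**Part (c).** Any finite family of laws has a coupling under which each pair disagrees with probability at most twice its total variation distance [2, 15]. Apply this to the laws of $x+\xi/2$, where $x$ ranges over a finite set and $\xi$ is from Lemma 2.4. Place points with the same outcome in the same cell. The cells have diameter at most one, so $\mathrm{SEP}\le4\sqrt2C_0\mathsf S$.

Conversely, let $\sigma>\mathrm{SEP}$, and take a corresponding random partition of $2^{-j}\mathbb Z^p\cap[-M,M]^p$. Choose one representative in each cell, and let $c(x)$ be the representative of the cell of $x$. For an independent uniform grid point $x$, put $\xi=c(x)-x$, so that $\|\xi\|\le1$.

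Fix $v\in2^{-j}\mathbb Z^p$. The laws of $x$ and $x-v$ are at total variation distance $o(1)$ as $M\to\infty$. Also $c(x-v)-(x-v)=\xi+v$ whenever $x$ and $x-v$ share a cell. Hence $\mathrm{TV}(\xi+v,\xi)\le\sigma\|v\|+o(1)$.

Take weak subsequential limits as $M\to\infty$ and then as $j\to\infty$. Total variation is weakly lower semicontinuous and the dyadic vectors are dense, so the limit satisfies $\|\xi\|\le1$ and $\mathrm{Lip}(\xi)\le\sigma$. Thus $\mathsf S\le\mathrm{SEP}$. ∎
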